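# Approximate optimality-invariance in vehicle routing with split pick-ups: how many route plans are enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multiple-vehicle routing problem with split pick-ups (mVRPSP), the optimal routes are constant on each cell of a known partition of the supply vectors. With $M$ suppliers, the unit cube meets $2^{\Theta(M^2)}$ cells. We ask how many route plans must be kept on file so that, for every supply vector in a given unit cube, one of them is feasible and within a factor $1+\varepsilon$ of optimal. If routes have at most a fixed number of stops, then $(1/\varepsilon)^{O(M)}$ plans suffice, for arbitrary travel costs and any route constraints that survive the skipping of a stop. This is tight, up to the constant in the exponent, for small $\varepsilon\ge 1/M$. Exact optimality requires $M^{\Theta(M)}$ plans in the worst case. With symmetric costs and unconstrained routes of any length, $2^{O(M(\log\log M)^2)}$ plans suffice for each fixed $\varepsilon$. Truck capacities are never exceeded. The results are existence theorems, and we make no claim about running time.

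*Keywords:* Vehicle routing; Split deliveries/pick-ups; Optimality-invariance; Linear grouping; Set packing

## 1. Introduction

A carrier that serves the same suppliers every day faces the same map but changing supplies, and its dispatchers prefer to reuse routes they know. Such a carrier might

1. prepare a catalogue of route plans before the supplies are known, and
2. choose each day the cheapest plan in the catalogue that can carry that day's supplies.

We determine how large the catalogue has to be when routes have boundedly many stops, and we bound its size for symmetric costs with unconstrained routes.

The question comes from the optimality-invariance condition of Lee et al. (2006). They showed that the optimal routes for a supply vector $a$, measured in truckloads, depend only on its *n-vector*, which lists the integers $\lceil\sum_{i\in J}a_i\rceil$ for all sets $J$ of suppliers. One plan per n-vector is therefore enough. They also observed that the resulting regions become very small as $M$ grows. In fact the unit cube has $2^{\Theta(M^2)}$ of them. They are cut out by $O(M2^M)$ hyperplanes, and they distinguish all monotone threshold functions of $M-1$ variables, which are that numerous by Zuev (1989).

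It is natural to hope that a tolerance $\varepsilon$ allows a much coarser description of the supplies. Rounding them up does not provide one. If the supplies pair off into exactly full trucks, an arbitrarily small increase can destroy every pair.

We show that a coarse description exists nevertheless. Fix the integer parts of the supplies, and measure a catalogue by the logarithm of its size divided by $M$, that is, in bits per supplier. The following amounts suffice.

| Travel costs | Feasible routes | Bits per supplier |
|---|---|---|
| possibly asymmetric | any family closed under subsets, at most $k$ stops | $O(k\log(k/\varepsilon))$ |
| possibly asymmetric | all routes with at most $k$ stops | $O(\log(k/\varepsilon))$ |
| symmetric | all routes | $O(\varepsilon^{-1}\log^2(\varepsilon^{-1}\log M))$ |

For fixed $k\ge2$, the worst case is $\Theta(\log\min\{M,1/\varepsilon\})$ bits per supplier once this minimum exceeds an absolute constant. Thus, with a fixed stop limit and a fixed tolerance, the information needed per supplier does not grow with the number of suppliers. Stop limits are common in practice, and Lee et al. report at most 12 stops on most routes.

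Two classical results bound the size of a catalogue, although they were not stated in these terms. The structure theorem of Dror and Trudeau (1990) gives $M^{O(M)}$ plans for exact optimality. Tour partitioning (Haimovich and Rinnooy Kan, 1985; Altinkemer and Gavish, 1987) gives $2^{O(M)}$ plans for the factor 2, when costs are symmetric and routes are unconstrained. We know of no earlier bound below $M^{\Theta(M)}$ for the factor $1+\varepsilon$ with general costs.

The closest earlier results concern bin packing. The linear grouping of Fernandez de la Vega and Lueker (1981) lets each item take the place of a slightly larger one. Renault et al. (2015) used it to obtain near-optimal packings from a constant number of advice bits per item, while Boyar et al. (2016) showed that exact optimality needs more. Grouping also works for routing when many customers are close together, as in the Euclidean algorithm of Grandoni et al. (2022). With general costs no two suppliers need be interchangeable, so a different argument is required.

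Catalogues also appear in robust optimization, under the name $K$-adaptability (Hanasusanto et al., 2015). Kurtz (2024) bounds their size by counting regions on which feasibility does not change, much as the n-vector does. That literature preserves a worst-case value, whereas we require near-optimality for every supply vector separately.

Section 2 states the problem, and Section 3 reduces it to one about a linear number of parcels. Section 4 proves the main tool, a theorem on set packing with unknown weights. Section 5 applies it to routing, Section 6 gives the lower bound, and Section 7 lists open questions.

## 2. Preliminaries and the catalogue problem statement

We write $\log$ for the logarithm to base 2, and $f(S)=\sum_{v\in S}f_v$ for a vector $f$. All constants in $O(\cdot)$ are absolute unless stated otherwise.

There are $M\ge2$ suppliers and a depot $0$. The travel costs $c_{ij}\ge0$ satisfy the triangle inequality, and $c_{ii}=0$. We identify a route with the set of suppliers it visits. As in Lee et al. (2006), the family $R$ of feasible routes contains all singletons and is closed under subsets, and the route cost $c(r)\ge0$ is nondecreasing under inclusion. We say that route costs are *tour lengths* if $c(r)$ is the length of a shortest tour through $r$ and the depot.

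A *plan* is a finite multiset of feasible routes, and its cost is the sum of their costs. It *serves* $a\in\mathbb R_+^M$ if the supplies can be divided among the routes that visit them so that no route carries more than 1. Let $z(a)$ be the least cost of a plan serving $a$. A *unit cube* is a set $\{a:b_i\le a_i\le b_i+1\text{ for all }i\}$ with $b\in\mathbb Z_+^M$.

**Definition 1.** An *$\varepsilon$-catalogue* for a unit cube is a set of plans that contains, for each $a$ in the cube, a plan serving $a$ at cost at most $(1+\varepsilon)z(a)$. The least size of an $\varepsilon$-catalogue is denoted by $N(\varepsilon)$.

We bound $N(\varepsilon)$ by writing short *descriptions* of plans. The receiver of a description knows the costs, $R$, the cube and $\varepsilon$, but not $a$. The receiver has unlimited computing power and breaks ties by fixed rules. If each $a$ has a suitable plan with a description of at most $\beta$ bits, then $N(\varepsilon)<2^{\beta+1}$.

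All descriptions are self-delimiting, so they can be concatenated. By concavity of the logarithm, $n$ nonnegative integers with sum at most $Dn$ can be described in $O(n\log(2+D))$ bits.

## 3. Properties of optimal collections of routes

A route with one stop is a *dedicated trip*. We call the load collected at one stop of a non-dedicated route a *parcel*. The next lemma rests on the absence of split cycles (Dror and Trudeau, 1990).

**Lemma 2.** *Every $a$ in the cube has an optimal plan, with loads, that has $n\le2M$ parcels. The dedicated trips of this plan and the locations of its parcels can be described in $O(M)$ bits.*

**Proof.** Take an optimal plan, and choose its loads to be a vertex of the transportation polytope. The positive loads form a forest on the routes and suppliers, since loads could be shifted in either direction around a cycle. Delete all stops with zero load. If $F$ non-dedicated routes remain and have $n$ stops in all, then $2F\le n\le F+M-1$. Hence $n\le2M$.

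Let $p_i$ be the number of parcels at supplier $i$, and let $a_i'$ be the rest of its supply. We may assume that there are exactly $t_i=\lceil a_i'\rceil$ dedicated trips to $i$. Then $b_i-p_i\le t_i\le b_i+1$. The numbers $p_i$ and $b_i+1-t_i$ are therefore nonnegative integers with sum $O(M)$. □

Write $w_v\le1$ for the weight of parcel $v$, and $Z\le z(a)$ for the cost of the non-dedicated routes. From now on it suffices to describe routes that carry the parcels at cost at most $(1+\varepsilon)Z$. The receiver knows where the parcels are, but not what they weigh. Naming the route of every parcel gives the baseline bound.

**Corollary 3.** $\log N(0)=O(M\log M)$.

## 4. Set packing with unknown weights

A *packing instance* consists of a set $V$ of at most $n$ elements, a family $\mathcal H$ of nonempty subsets of size at most $k$, where $k\ge2$, and gains $g(S)\ge0$ for $S\in\mathcal H$. The receiver knows all of this. The elements also have weights $w_v$, which the receiver does not know.

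A set $S\in\mathcal H$ is *loadable* if $w(S)\le1$. A *packing* is a family of disjoint members of $\mathcal H$. Its gain is the sum of their gains, and it is loadable if they all are. A *fractional packing* assigns masses $x_S\ge0$ to loadable sets so that $x(v):=\sum_{S\ni v}x_S\le1$ for all $v$. Its gain is $g(x)=\sum_Sx_Sg(S)$.

We want a short description of a loadable packing of nearly maximum gain. In Sections 4.1–4.3 all gains lie in $[0,1]$, and we fix
$$0<\theta\le\min\{1/10,\,1/(2k)\},\qquad \delta=\theta^2 .$$

### 4.1. Legible packings

The basic observation is that the total weight of a packing depends only on the elements it covers. A lightest packing can therefore be replaced by any other partition of its union into equally many eligible sets. This is akin to the theorem of Chow (1961) that a threshold function is determined by its coordinate sums.

Number the members of $\mathcal H$. The *rank* of a packing is the sum of $2^j$ over the numbers $j$ of its sets. Given labels $\ell_v\in\{0,1,\dots,\lceil1/\delta\rceil\}$, call $S\in\mathcal H$ *admissible* if $g(S)-\delta\ell(S)\ge\theta/2$.

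**Definition 4.** A packing is *legible* if, for some labels, its sets are admissible and it has least rank among all partitions of its union into the same number of admissible sets.

Once its union $X$ is known, a legible packing is determined by the labels on $X$ and the number of sets. These take $O(|X|\log(1/\theta))$ bits. Since rank is additive, every subfamily of a legible packing is legible.

**Lemma 5.** *Let $x$ be a fractional packing whose sets lie in $U\subseteq V$. There is a random legible loadable packing $P$ in $U$ that covers each element with probability at most $\delta$ and satisfies*
$$\mathbb E\,g(P)\ge\delta\,(g(x)-\theta|U|).$$

**Proof.** Fix prices $y\in\mathbb R_+^U$, and put
$$h(S)=g(S)-y(S),\qquad \Gamma=g(x)-y(U)-\theta|U| .$$
By linear programming duality, it suffices to find for each $y$ a legible loadable packing $P$ in $U$ with $h(P)\ge\delta\Gamma$. If $\Gamma\le0$, the empty packing will do. Assume that $\Gamma>0$.

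We have $\sum_Sx_Sh(S)\ge\Gamma+\theta|U|$, $\sum_Sx_S\le|U|$ and $h\le1$. Hence the sets with $h(S)\ge\theta$ have total mass at least $\Gamma$.

Put $\ell_v=\min\{\lceil y_v/\delta\rceil,\lceil1/\delta\rceil\}$. Every set with $h(S)\ge\theta$ is admissible, because $k\delta\le\theta/2$. Conversely, an admissible set contains no element labelled $\lceil1/\delta\rceil$, so it has $h(S)\ge\theta/2$.

Let $m=\lceil\Gamma/k\rceil$. Any $m-1$ members of $\mathcal H$ cover fewer than $\Gamma$ elements, and so they meet sets of total mass less than $\Gamma$. Thus:

(∗) For any $m-1$ or fewer members of $\mathcal H$, some admissible loadable set in $U$ is disjoint from all of them.

In particular, there are packings of $m$ admissible sets in $U$. Among them choose $P$ of least total weight and, subject to that, of least rank. All partitions of its union have the same total weight, so $P$ is legible.

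Let $S\in P$, and apply (∗) to the other sets of $P$ to obtain a loadable set $S'$. Replacing $S$ by $S'$ cannot decrease the weight, so $w(S)\le w(S')\le1$. Hence $P$ is loadable. Finally, $h(P)\ge m\theta/2\ge\theta\Gamma/(2k)\ge\delta\Gamma$. □

### 4.2. Bundling

Lemma 5 only gives a fractional solution, and fractional packings cannot in general be rounded with small loss. We next arrange that no group of elements occurs together too often. The condition resembles the spread condition of Alweiss et al. (2021).

Fix a loadable packing $\mathcal O$, whose sets we call *blocks*. A *bundling* is a partition of each block into *bundles*. It defines a new packing instance. The elements of this instance are the bundles, and its sets are the members of $\mathcal H$ that are unions of bundles.

Fix also numbers $\pi_v\ge1$ for $v\in V$, and $\eta>0$. For a union of bundles $S$, the *core* $S^\circ$ keeps one bundle from each block that $S$ meets, namely a bundle of $S$ with the largest value of $\pi$. Call $S$ *revealing* if $\pi(S\setminus S^\circ)\ge\eta\,\pi(S)$.

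**Lemma 6.** *There are a bundling and a fractional packing $x$ of the bundled instance with the following properties.*

1. *The bundling has a description of $O\big(n+\min\{kn,\ \eta^{-1}\pi(V)\log k\}\log(1/\theta)\big)$ bits.*
2. *We have $g(x)\ge g(\mathcal O)-2\theta n$, and no set of positive mass is revealing.*
3. *For every nonempty set $T$ of bundles from distinct blocks,*
$$\sum_{S\supseteq T}x_S\le\theta^{16(|T|-1)-2}.\tag{1}$$

**Proof.** Describe the union of $\mathcal O$, and start with singleton bundles. Then repeat the following round.

Choose each block independently with probability $\rho=\theta^{16}$, and let $U$ consist of the bundles in the chosen blocks. Apply Lemma 5 in the bundled instance to $U$, with the chosen blocks as the fractional packing. For the resulting random packing $P$, put
$$x_S=\frac{\Pr[S\in P]}{\delta\rho},$$
where the probability includes the choice of $U$. Each bundle is covered with probability at most $\delta\rho$, so $x$ is a fractional packing. It has $g(x)\ge g(\mathcal O)-\theta n$. It also satisfies (1), because bundles from $|T|$ distinct blocks all lie in $U$ with probability $\rho^{|T|}$.

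If the revealing sets have mass less than $\theta n$, delete them from $x$ and stop.

Otherwise some outcome of $P$ has at least $\theta^{19}n$ revealing sets. These form a legible packing, which covers some number $t\ge\theta^{19}n$ of bundles. Since $\binom nt\le(3\theta^{-19})^t$, we can describe this packing in $O(t\log(1/\theta))$ bits. With $O(t\log k)$ further bits, we state which bundles within each of its sets come from the same block. Both sides merge those bundles, and the next round begins.

It remains to bound the sum of $t$ over all rounds. Each described set causes a merger. So the process ends, at most $n$ sets are described, and the sum is at most $kn$.

For the second bound, let $\Phi=\sum_A\pi(A)\log\pi(A)$, summed over the current bundles. Suppose that $A_1,\dots,A_j$ merge into $A$, with $\pi(A_1)$ largest. Then $\pi(A)\ge2\pi(A_i)$ for $i\ge2$, so $\Phi$ increases by at least $\sum_{i\ge2}\pi(A_i)$. A described set $S$ therefore increases $\Phi$ by at least $\eta\,\pi(S)\ge\eta|S|$. The total increase is at most
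$$\sum_{B\in\mathcal O}\sum_{v\in B}\pi_v\log\frac{\pi(B)}{\pi_v}\le\pi(V)\log k .$$
Hence the sum of $t$ is at most $\eta^{-1}\pi(V)\log k$. □

### 4.3. Rounding

We round in many small steps, following the nibble method of Rödl (1985); see Kahn (1996) for its fractional form. Here each step takes one legible packing, which keeps the result describable.

**Lemma 7.** *Suppose that a fractional packing $x$ satisfies (1) for every nonempty set $T$ of elements. Then some loadable packing of gain at least $g(x)-4\theta n$ has a description of $O(n\log(1/\theta))$ bits.*

**Proof.** Put $q=\theta^8$, $\beta=\delta q$ and $\tau=\lceil\beta^{-1}\ln(1/\theta)\rceil\le\theta^{-11}$. Let $W_0=V$. For $t=0,\dots,\tau-1$, do the following.

- Form $U_t$ by keeping each element of $W_t$ independently with probability $q$.
- Draw $P_t$ from Lemma 5, applied to a fractional packing of maximum gain in $U_t$.
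- Enlarge the union of $P_t$ at random to a set $X_t\subseteq U_t$ that, given $U_t$, contains each element of $U_t$ with probability exactly $\delta$.
- Put $W_{t+1}=W_t\setminus X_t$.

The packings $P_t$ are disjoint. To describe their union, we give each element's step, if it has one, and then describe each legible packing. This takes $O(n\log(1/\theta))$ bits. We now bound the expected gain.

*Survival probabilities.* Condition on the past, and let $S\subseteq W_t$ have size $j\le2k$. Each of its elements lies in $X_t$ with probability $\beta$, and each pair with probability at most $q^2$. By the Bonferroni inequalities,
$$1-j\beta\le\Pr[S\subseteq W_{t+1}]\le1-j\beta+\tbinom j2q^2 .$$
The number $(1-\beta)^j\ge1/2$ lies in the same interval. So the ratio of the two differs from 1 by at most $4k^2q^2\le\theta^{14}$. Multiplying over the steps gives, unconditionally,
$$(1-2\theta^3)\,p_t^{|S|}\le\Pr[S\subseteq U_t]\le(1+2\theta^3)\,p_t^{|S|}\qquad(|S|\le2k),\tag{2}$$
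where $p_t=q(1-\beta)^t\ge\theta^{10}$. For $|S|=1$ the probability is exactly $p_t$.

*A fractional packing in $U_t$.* Write $p=p_t$. Give mass $x_Sp^{1-|S|}$ to each set $S\subseteq U_t$, and let $L_v$ be the resulting mass on sets containing $v$. For $S\ni v$, condition (1) gives
$$\sum_{S'\ni v}x_{S'}\,p^{1-|S\cap S'|}\le x(v)+\sum_{\emptyset\ne T\subseteq S\setminus\{v\}}p^{-|T|}\theta^{16|T|-2}\le x(v)+\theta^{-2}\big((1+\theta^6)^k-1\big)\le x(v)+\theta^3 .$$
Together with (2), this yields
$$\mathbb EL_v\ge(1-2\theta^3)\,p\,x(v),\qquad \mathbb EL_v^2\le(1+2\theta^3)\,p\,\big(x(v)^2+\theta^3\big).$$
Since $L_v=0$ when $v\notin U_t$, we obtain
$$\mathbb E\big[\mathbf 1_{v\in U_t}(L_v-x(v))^2\big]\le8\theta^3p\le\theta^2p .$$
By the Cauchy–Schwarz inequality, $\mathbb E(L_v-1)^+\le\theta p$. Removing the excess mass at every element leaves a fractional packing in $U_t$. Its expected gain is at least
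$$(1-2\theta^3)\,p\,g(x)-\theta pn\ge p\,(g(x)-2\theta n),$$
because $g(x)\le n$.

*The total gain.* Lemma 5 now gives $\mathbb E\,g(P_t)\ge\delta p_t(g(x)-3\theta n)$. The sum $\sum_t\delta p_t=1-(1-\beta)^\tau$ lies in $[1-\theta,1]$. The expected total gain is therefore at least $g(x)-4\theta n$, and some outcome attains this value. □

### 4.4. Near-optimal packings

**Theorem 8.** *Take any packing instance with arbitrary nonnegative gains, and let $0<\varepsilon\le1/2$. For every choice of weights, some loadable packing whose gain is at least $1-\varepsilon$ times the maximum has a description of $O(kn\log(k/\varepsilon))$ bits.*

**Proof.** Let $\mathcal O$ be a loadable packing of maximum gain $G$. We may assume that $G>0$.

Suppose first that gains lie in $[0,1]$. Apply Lemma 6 with $\pi_v=1$ and $\eta=1/k$. A non-revealing set then equals its core, so its bundles come from distinct blocks. Thus (1) holds for all $T$, and Lemma 7 applies to the bundled instance. We obtain gain at least $G-6\theta n$ with $O(kn\log(1/\theta))$ bits.

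For general gains, name the best block $B^*$ and the integer $j\le\log n$ for which $2^jg(B^*)\le G<2^{j+1}g(B^*)$. This tells the receiver a number $u$ with $\varepsilon G/(4n)<u\le\varepsilon G/(2n)$. Discard the blocks of gain at most $u$, losing at most $\varepsilon G/2$.

For $i\ge1$, let $V_i$ be the union of the blocks with gain in $(2^{i-1}u,2^iu]$. Then
$$\sum_i2^iu\,|V_i|\le2kG .$$
So $\sum_i2^i|V_i|\le8kn/\varepsilon$, and the sets $V_i$ can be described in $O(n\log(k/\varepsilon))$ bits.

Apply the first part to each nonempty $V_i$, with $\theta=\varepsilon/(24k)$. Use only the sets of gain at most $2^iu$, and divide their gains by $2^iu$. The total loss is at most $6\theta\cdot2kG=\varepsilon G/2$. □

It is essential that loadability comes from weights. If the loadable sets could be an arbitrary unknown perfect matching, then $\Omega(n\log n)$ bits would be needed.

## 5. Catalogues for the mVRPSP

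### 5.1. Routes with a bounded number of stops

**Theorem 9.** *Let $k\ge2$ and $0<\varepsilon\le1/2$, and fix any unit cube. The travel costs need not be symmetric.*

1. *If every feasible route has at most $k$ stops, then $\log N(\varepsilon)=O(kM\log(k/\varepsilon))$.*
2. *If the feasible routes are exactly those with at most $k$ stops, and route costs are tour lengths, then $\log N(\varepsilon)=O(M\log(k/\varepsilon))$.*

**Proof.** Use the parcels of Lemma 2, and write $c(S)$ for the cost of the route through the suppliers of a parcel set $S$. Let $\Delta=\sum_vc(\{v\})$ be the cost of carrying every parcel by a dedicated trip. Monotonicity gives $\Delta\le kZ$.

(1) Define the gain of $S$ to be its saving $\sum_{v\in S}c(\{v\})-c(S)$, in the sense of Clarke and Wright (1964). Let $\mathcal H$ consist of the nonempty sets of at most $k$ parcels that form a feasible route and have nonnegative saving. The optimal plan provides a loadable packing of gain at least $\Delta-Z$.

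Apply Theorem 8 with tolerance $\varepsilon/k$, and carry each uncovered parcel by a dedicated trip. The cost is at most
$$\Delta-(1-\varepsilon/k)(\Delta-Z)\le(1+\varepsilon)Z.\tag{3}$$

(2) We reduce to sets of size two by using cumulative loads, as in Miller et al. (1960). Describe the position of each parcel in its optimal tour, using $O(n\log k)$ bits in all. Let $\lambda_v$ be the load of the truck when it reaches $v$. Create an element $v^{\rm out}$ of weight $\lambda_v+w_v$ and an element $v^{\rm in}$ of weight $1-\lambda_v$.

Let $\mathcal H$ consist of the pairs $\{u^{\rm out},v^{\rm in}\}$ in which the position of $v$ is one more than that of $u$. Such a pair has gain $c_{u0}+c_{0v}-c_{uv}\ge0$, and it is loadable exactly when $\lambda_u+w_u\le\lambda_v$.

A loadable packing of gain $G$ links the parcels into paths of at most $k$ parcels each. The load inequalities telescope, so each path has weight at most 1. The corresponding routes cost at most $\Delta-G$. The optimal tours give $G=\Delta-Z$. Theorem 8, with set size 2 and tolerance $\varepsilon/k$, again yields (3). □

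This proof never splits a parcel. The same bounds therefore hold for routing without split pick-ups, with supplies in $[0,1]^M$.

### 5.2. Routes with any number of stops

**Theorem 10.** *Suppose that travel costs are symmetric, all routes are feasible, and route costs are tour lengths. For every unit cube and $0<\varepsilon\le1/2$,*
$$\log N(\varepsilon)=O\big(\varepsilon^{-1}M\log^2(\varepsilon^{-1}\log M)\big).$$

A dedicated trip for each uncovered parcel could now be too expensive. We first group the parcels into strings that are cheap to collect separately. We then cut long tours into pieces of logarithmic size.

**Proof.** It suffices to reach cost $(1+O(\varepsilon))Z$ and then rescale $\varepsilon$. If $Z=0$, dedicated trips suffice. Otherwise $n\ge2$, and $2D\le Z\le2nD$ for $D=\max_vc_{0v}$. After describing a suitable power of two, we may therefore rescale distances so that $n\le Z\le2n$. Put $s=\lceil\log n\rceil$ and $K=(s+1)/\varepsilon$.

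*Step 1: a backbone.* View the non-dedicated optimal tours as curves of total length $Z$. A point at offset $t$ along an edge $ij$ is at distance $\min\{t+c_{iv},\,c_{ij}-t+c_{jv}\}$ from $v$.

Grow a tree from the depot, and let $d_v$ denote the distance from $v$ to the nearest node of the current tree. Call $v$ *crowded* if $d_v\ge1$ and the tours have length more than $Kd_v$ within distance $d_v/4$ of $v$. While a crowded parcel exists, attach one to its nearest tree node.

Consider the attachments whose lengths lie in $[2^j,2^{j+1})$. Their parcels are at least $2^j$ apart, so the balls that witnessed crowding are disjoint. These attachments thus have total length at most $Z/K$. Since $1\le d_v\le n$, at most $s+1$ values of $j$ occur. The final tree has length at most $\varepsilon Z$.

Describe the node set of this tree in $n$ bits. The receiver then knows the final distances $d_v$, which we use from now on. No parcel is crowded.

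*Step 2: strings.* Traverse each tour, and repeatedly make the first unassigned parcel $v$ the *leader* of a new *string*. If $d_v<1$, the string is $\{v\}$. Otherwise the *stretch* of $v$ is the part of the tour of length $d_v/12$ that starts at $v$, and the string consists of $v$ and the later parcels on this stretch. The stretch fits in the tour because $c_{v0}\ge d_v$. Different stretches are disjoint, so
$$\sum_{\text{leaders }v}d_v\le12Z+n.\tag{4}$$

To describe the strings, mark the leaders. Then let each other parcel $u$ select its leader among its *candidates*, the leaders $v$ with $d_v\ge1$ and $c_{uv}\le d_v/12$.

Let $v$ be the candidate with the largest $d_v$. Every candidate $v'$ has $|d_{v'}-d_u|\le d_{v'}/12$, so $d_{v'}\ge11d_v/13$. The stretch of $v'$ lies within distance $d_v/4$ of $v$. As $v$ is not crowded, there are at most $15K$ candidates. The strings therefore take $O(n\log K)$ bits.

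*Step 3: collecting leftover strings.* Give a string $A$ with leader $v$ the *penalty*
$$\pi_A=1+\Big\lceil3d_v+\sum_{u\in A}2w_uc_{0u}\Big\rceil .$$
A tour has length at least twice the distance to its farthest parcel and carries weight at most 1. Hence $\sum_u2w_uc_{0u}\le Z$. By (4), the penalties sum to $O(n)$, and they can be described in $O(n)$ bits.

We claim that any set $Y$ of strings can be collected at cost at most
$$2\varepsilon Z+\pi(Y)\tag{5}$$
by routes with a description of $O(n)$ bits.

Double the tree, and add a detour of length at most $3d_v$ for each string in $Y$. This bounds the length of a shortest tour through the depot and the parcels of $Y$, which the receiver can compute.

Now apply tour partitioning. Lay the weights end to end in tour order, and cut at the points $\xi+\mathbb Z$, with $\xi$ uniform in $[0,1)$. Parcel $u$ is cut at most once, with probability $w_u$, and a cut there costs $2c_{0u}$. Some $\xi$ therefore achieves (5). The routes are determined by $Y$ and the set of cut parcels, which proves the claim.

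*Step 4: a packing instance.* Call a tour *long* if it has more than $s$ strings. Cut each long tour into *pieces* of $s$ consecutive strings, the last piece possibly being shorter. There are at most $2n/s$ pieces.

The *skeleton* of a long tour runs from the depot through the first parcels of its second and later pieces, and back to the depot. Each piece corresponds to one leg of a skeleton. Describing all skeletons takes $O(n)$ bits. Let $Z_0$ be their total length.

For each piece create a *token*, associated with its leg. The weight of the token is 1 minus the weight of the piece. Its penalty is 1 plus the total penalty of the piece. Let $V$ consist of all strings and tokens. Then $|V|\le2n$ and $\pi(V)=O(n)$, and the new penalties take $O(n)$ bits.

Partition $V$ into *blocks*, of two kinds: the strings of a tour that is not long, and the strings of a piece together with its token. Each block has weight at most 1 and size at most $k:=s+1$.

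For a set $S\subseteq V$ with at most one token, define $c(S)$ as follows.

- If $S$ has no token, $c(S)$ is the length of a shortest tour through the depot and the parcels of $S$.
- If $S$ has the token of a leg $ij$, then $c(S)$ is the length of a shortest walk from $i$ to $j$ through the parcels of $S$, minus $c_{ij}$.

Thus $c(S)\ge0$, and removing strings does not increase $c(S)$. Put $\gamma(S)=\pi(S)-c(S)$. Summing over all blocks gives
$$Z_0+\pi(V)-\sum_B\gamma(B)\le Z.\tag{6}$$

Any family $P$ of disjoint such sets, each of weight at most 1, yields routes. A set without a token becomes a route. A set with a token is inserted into the token's leg, and unused legs are driven directly. A set inserted into a leg carries no more than the original piece did, so no truck is overloaded. Collecting the uncovered strings by Step 3 gives total cost at most
$$Z_0+\pi(V)-\gamma(P)+2\varepsilon Z .$$
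By (6), it remains to describe such a family with $\gamma(P)\ge\sum_B\gamma(B)-O(\varepsilon n)$.

*Step 5: describing the family.* Only $O(n/s^2)$ blocks have penalty above $s^2$. List their elements in $O(n)$ bits, put these blocks into $P$, and remove their elements from $V$.

Let $\mathcal H$ consist of the remaining nonempty sets with at most $k$ elements, at most one token, $\pi(S)\le s^2$ and $\gamma(S)\ge0$. Give them gains $\gamma(S)/s^2\in[0,1]$. Let $\mathcal O$ consist of the remaining blocks with $\gamma(B)\ge0$. Apply Lemma 6 with the penalties $\pi$, with $\eta=\varepsilon$ and with $\theta=\varepsilon/(10s^2)$.

Move the mass of each set $S$ of the resulting fractional packing to its core. A token has a larger penalty than the rest of its block, so passing to the core never removes a token. Since $S$ is not revealing,
$$w(S^\circ)\le1,\qquad \gamma(S^\circ)\ge\gamma(S)-\varepsilon\,\pi(S).$$
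Discard the cores with negative $\gamma$. The total loss in $\gamma$ is at most $\varepsilon\,\pi(V)=O(\varepsilon n)$.

A core has at most one bundle from each block, so (1) now holds for every $T$, and Lemma 7 applies. Lemmas 6 and 7 together lose $O(s^2\theta n)=O(\varepsilon n)$ in $\gamma$. They use
$$O\big(\varepsilon^{-1}n\log(s+1)\log(2s/\varepsilon)\big)$$
bits, which dominates the rest of the description. Since $n\le2M$, the theorem follows. □

## 6. A lower-bound example

The following example has the simplest possible travel costs. It applies under every stop limit $k\ge2$, and also when there is no limit.

**Theorem 11.** *Let $c_{ij}=1$ for all $i\ne j$. Let all routes with at most $k$ stops be feasible, where $2\le k\le M$, and let route costs be tour lengths. Put $m=\lfloor M/2\rfloor$. If $\varepsilon\ge0$ and $L$ is an integer with $1\le L\le m$ and $12\varepsilon L\le1$, then the cube $[0,1]^M$ has*
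$$N(\varepsilon)\ge(L/32)^m .$$

**Proof.** Consider the vectors $t\in\mathbb Z^{2m}$ such that $t_1,\dots,t_m\in\{1,\dots,L\}$ and $(-t_{m+1},\dots,-t_{2m})$ is a rearrangement of $(t_1,\dots,t_m)$. There are at most $4^m$ possible multisets of values. By the Cauchy–Schwarz inequality, there are at least $L^{2m}/4^m$ such vectors.

Put $a_i=\frac12+\frac{t_i}{10L}$ for $i\le2m$, and give any remaining supplier no supply. The suppliers pair off into $m$ full trucks, so $z(a)\le3m$.

Fix a plan that serves at least one of these vectors at cost at most $3m+\sigma$, where $\sigma=3\varepsilon m$. Its cost is its number of routes plus its number of stops. It has at least $m$ routes and at least $2m$ stops. Hence it has at most $m+\sigma$ routes, and at least $2m-\sigma$ of the first $2m$ suppliers are visited exactly once.

Each of these supplies exceeds $1/3$, so a route contains at most two such suppliers. Therefore some number $p\ge m-2\sigma$ of routes contain exactly two. These $p$ pairs depend only on the plan.

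For any of our vectors that the plan serves, each pair $\{i,j\}$ has a nonnegative integer deficit $-(t_i+t_j)$. The entries of $t$ sum to zero, and at most $4\sigma$ of them are unpaired. So the deficits sum to at most $4\sigma L\le m$.

The vector $t$ is determined by the deficits, one entry from each pair, and the unpaired entries. The plan therefore serves at most
$$\binom{m+p}{p}L^{2m-p}\le4^mL^{m+2\sigma}\le(8L)^m$$
of the vectors, where we used $2\sigma\le m/(2L)$. Dividing $L^{2m}/4^m$ by this number gives the bound. □

Combining Corollary 3 with Theorems 9 and 11 settles the case of a fixed stop limit.

**Corollary 12.** *Fix $k\ge2$. Suppose that $\min\{M,1/\varepsilon\}$ exceeds a sufficiently large absolute constant, where $\varepsilon=0$ is allowed and $1/0=\infty$. Over all unit cubes and all instances with at most $k$ stops per route, the largest value of $\log N(\varepsilon)$ is*
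$$\Theta\big(M\log\min\{M,1/\varepsilon\}\big),$$
*with constants depending only on $k$.*

## 7. Discussion and future research

We have established the following about catalogues for a unit cube of supply vectors.

- With a fixed stop limit and a fixed tolerance, a constant number of bits per supplier selects a feasible near-optimal plan, whatever the costs and however precisely the supplies are measured. The dependence on the tolerance is tight.
- With symmetric costs and unconstrained routes, $O((\log\log M)^2)$ bits per supplier suffice for each fixed tolerance. Exact optimality can require $\Omega(\log M)$.

We do not know whether the factor $(\log\log M)^2$ in Theorem 10 can be removed. It arises because our pieces contain about $\log M$ strings. The cost of bundling depends on this size, as does the precision needed for rounding. We also do not know whether the dependence on $k$ in Theorem 9 is necessary. For asymmetric or constrained routes with no stop limit, we have nothing better than Corollary 3.

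Our descriptions are decoded by solving hard partitioning problems, and the catalogues are still exponentially large, as Theorem 11 shows they must be for small tolerances. It would be useful to know when a catalogue can be searched without being listed. It would also be useful to know how much smaller it can be when only the supply vectors likely to occur have to be served.
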